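\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}
\usepackage[colorlinks]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\spc}{\operatorname{SPC}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\xast}{x^{\ast}}
\newcommand{\aast}{\alpha_{\ast}}
\newcommand{\gast}{\gamma_{\ast}}
\newcommand{\ga}{g_{\alpha}}
\newcommand{\ra}{r_{\alpha}}
\newcommand{\z}{z^{\delta}}

\newtheorem{thm}{Theorem}
\newtheorem{Def}{Definition}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem{rem}{Remark}[section]

\title[Posterior contraction for preconditioned priors]{A short proof of
  posterior contraction for preconditioned Gaussian priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Agapiou and Math\'e showed that saturation in linear Bayesian inverse
problems can be overcome by centering the Gaussian prior at a
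regularized solution. We give a short, self-contained proof of their main
theorem, for the same link functions, source sets and filters. It
consists of one identity for a draw from the posterior, one scalar
inequality which serves both low and high smoothness, and the
intermediate value theorem. Two ingredients of the original argument,
the comparison of qualifications and the divergence of the posterior
spread, turn out to be unnecessary.
\end{abstract}

\maketitle

\section{Setup}\label{sec:setup}

Let $T\colon X\to Y$ be a bounded linear operator between non-trivial
real separable Hilbert spaces. An element $x\in X$ is to be recovered
from the (pre-whitened) observation
\begin{equation}\label{eq:model}
  \z = Tx+\delta\xi ,
\end{equation}
in which $\xi$ is Gaussian white noise on $Y$ and $\delta>0$ is known.
The prior is $\cN(m,\frac{\delta^2}{\alpha}C_0)$. It has a center
$m\in X$, a scaling parameter $\alpha>0$, and a self-adjoint, positive
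definite covariance $C_0$ of finite trace.

\subsection*{Squared posterior contraction}
Generate $\z$ from a fixed element $\xast$, and then draw $x$ from the
posterior given $\z$. The mean squared error over both steps,
\[
  \spc(\alpha,\delta):=\E\|x-\xast\|^2 ,
\]
is the \emph{squared posterior contraction}. By Markov's inequality its
square root is a rate of posterior contraction.

For $m=0$ and polynomially decaying spectra, Knapik, van der Vaart and
van Zanten~\cite[Thm.~4.1]{KVZ} found that a suitable scaling gives the
minimax rate only up to a certain smoothness of $\xast$. Agapiou and
Math\'e~\cite{AM14} removed this saturation by computing $m$ from the
data. Their main result, \cite[Thm.~1]{AM14}, bounds the SPC under
general source conditions. Its proof represents bias, estimation variance
and posterior spread through operators, and studies them in turn. The
variance is dominated by the spread, as Lin, Lu and Math\'e~\cite{LLM}
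had observed for centered priors. This scheme was carried over to
non-commuting operators and centered priors in~\cite{M19}, which also
gives an account of its use in the survey~\cite{AM18}.

\subsection*{Approach}
We reprove \cite[Thm.~1]{AM14} from three observations.
\begin{itemize}
\item In each coordinate, the error of a posterior draw is a multiple of
  the true coefficient plus a noise term of the size of the posterior
  standard deviation.
\item The deterministic part is governed by a fraction $h(t)/(\alpha+t)$
  with non-decreasing $h$. Replacing $h(t)$ by $h(\alpha+t)$ settles low
  smoothness. Deleting $\alpha$ from the denominator settles high
  smoothness.
\item The spread need not diverge as $\alpha\to0$ for a balancing
  parameter to exist. It only has to stay away from zero, and this
  follows from its monotonicity.
\end{itemize}
The theorem and the choice of the center belong to~\cite{AM14}. The
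passage to coordinates is standard, see~\cite[\S~2]{KVZ}, and comparing
$h(t)$ with $h(\alpha+t)$ is a familiar device for quasi-concave
functions. Our contribution is the resulting shorter proof.

\subsection*{Outline}
Section~\ref{sec:posterior} derives the posterior, and
Section~\ref{sec:main} states the assumptions and the theorem.
Section~\ref{sec:discussion} gives an example and a comparison with the
original argument. The proof is in Section~\ref{sec:proof}; it does not
depend on Section~\ref{sec:discussion} or on any of the cited results.

\section{The preconditioned posterior}\label{sec:posterior}

Put $B:=TC_0^{1/2}$ and $b:=\|B^\ast B\|$.

\begin{Def}[filter]\label{def:filter}
A \emph{filter} is a family of functions $\ga\colon(0,b]\to\mathbb R$,
with residuals $\ra(t):=1-t\ga(t)$, such that for some constants
$\gamma_0,\gast$,
\[
  |\ra(t)|\le\gamma_0
  \quad\text{and}\quad
  \alpha|\ga(t)|\le\gast,
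  \qquad \alpha>0,\ 0<t\le b .
\]
\end{Def}

This includes every regularization in the sense of~\cite[Def.~1]{AM14},
as well as $\ga\equiv0$. \emph{Preconditioning} means that the posterior
is computed for a fixed center $m$, and is then evaluated at
\begin{equation}\label{eq:center}
  m:=C_0^{1/2}\ga(B^\ast B)B^\ast\z .
\end{equation}

Assumption~\ref{ass:link} below provides an orthonormal basis $(e_j)$ of
$X$ with $C_0e_j=c_je_j$ and $T^\ast Te_j=\tau_j^2e_j$, where
$c_j,\tau_j>0$. The eigenvalues of $B^\ast B$ are then
$\lambda_j:=c_j\tau_j^2\in(0,b]$. For elements of $X$, a subscript $j$
denotes the coefficient of $e_j$.

The vectors $Te_j/\tau_j$ are orthonormal. Testing~\eqref{eq:model}
against them gives $z_j=\tau_jx_j+\delta\xi_j$, with independent standard
normal $\xi_j$; the rest of the data is independent noise. For fixed $m$
the pairs $(x_j,z_j)$ are independent under the prior. The posterior is
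therefore the product of the scalar posteriors, whose densities are
proportional to
\[
  \exp\Big(-\frac{(z_j-\tau_jx_j)^2}{2\delta^2}
           -\frac{\alpha(x_j-m_j)^2}{2\delta^2c_j}\Big).
\]
Write $y_j:=c_j\tau_jz_j$. On completing the square, the $j$th factor is
seen to be normal with mean $(y_j+\alpha m_j)/(\alpha+\lambda_j)$ and
variance $\delta^2c_j/(\alpha+\lambda_j)$. The center~\eqref{eq:center}
has coefficients $m_j=\ga(\lambda_j)y_j$, so the preconditioned
posterior is
\begin{equation}\label{eq:posterior}
  \bigotimes_j\cN\Big(\frac{1+\alpha\ga(\lambda_j)}{\alpha+\lambda_j}\,y_j,
  \ v_j\Big),
  \qquad v_j:=\frac{\delta^2c_j}{\alpha+\lambda_j}.
\end{equation}
This is the measure of~\cite[Eqs.~(7),~(8)]{AM14}, written in the basis
$(e_j)$. When the data come from $\xast$ we have
\begin{equation}\label{eq:y}
  y_j=\lambda_j\xast_j+\delta\sqrt{c_j\lambda_j}\,\xi_j .
\end{equation}
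Since $\sum_jc_j<\infty$, both $\sum_j\E y_j^2$ and $\sum_jv_j$ are
finite. Thus, almost surely, $m$ lies in $X$ and~\eqref{eq:posterior} is
a measure on $X$.

\section{Assumptions and main result}\label{sec:main}

\subsection{Link condition and source sets}
An \emph{index function} is a continuous non-decreasing map
$(0,\infty)\to(0,\infty)$ with limit $0$ at the origin. For two such
functions, $\varphi_1\prec\varphi_2$ means that $\varphi_2/\varphi_1$ is
non-decreasing.

\begin{ass}[link condition]\label{ass:link}
$T^\ast T=\psi^2(C_0)$ for some index function~$\psi$.
\end{ass}

Any orthonormal eigenbasis of $C_0$ can then be used in
Section~\ref{sec:posterior}, with $\tau_j=\psi(c_j)$. The function
$\Theta_\psi^2(t):=t\psi^2(t)$ is a continuous increasing bijection of
$(0,\infty)$. As in~\cite{AM14}, its inverse is denoted by $f^2$, so that
$c_j=f^2(\lambda_j)$.

\begin{Def}[source set, net posterior spread]
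For an index function $\varphi$ and for $\alpha>0$, let
\begin{align*}
  A_\varphi&:=\{\varphi(C_0)w:\ \|w\|\le1\},\\
  S(\alpha)&:=\tr\big[C_0^{1/2}(\alpha I+B^\ast B)^{-1}C_0^{1/2}\big]
   =\sum_j\frac{c_j}{\alpha+\lambda_j}.
\end{align*}
\end{Def}

\subsection{The contraction bound}
Given $\varphi$, we abbreviate
\[
  h(t):=\varphi(f^2(t)),\qquad q(t):=h(t)/t,\qquad t>0 .
\]
Then $h$ is again an index function.

\begin{thm}[Agapiou and Math\'e]\label{thm:main}
Let Assumption~\ref{ass:link} hold, let $\ga$ be a filter, and let
$\varphi$ be an index function. Suppose that one of the following is
true.
\begin{enumerate}
\item[(L)] $\varphi\prec\Theta_\psi^2$. In this case put
  $\kappa:=\gamma_0$.
\item[(H)] $q$ is a qualification of $\ga$ with constant $\gamma$,
  meaning that
  \[
    |\ra(t)|\,q(t)\le\gamma\,q(\alpha),\qquad \alpha>0,\ 0<t\le b.
  \]
  In this case put $\kappa:=\gamma$.
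\end{enumerate}
Then for every $\delta>0$ the equation
\begin{equation}\label{eq:balance}
  \varphi^2(f^2(\alpha))=\delta^2S(\alpha)
\end{equation}
has exactly one solution $\aast>0$, and every $\xast\in A_\varphi$
satisfies
\begin{equation}\label{eq:main}
  h^2(\aast)\le\spc(\aast,\delta)
  \le\big(\kappa^2+1+(1+\gast)^2\big)\,h^2(\aast).
\end{equation}
As $\delta\to0$ we have $\aast\to0$ and
$\spc(\aast,\delta)=\mathcal O\big(\varphi^2(f^2(\aast))\big)$.
\end{thm}

\begin{rem}
Condition (L) is the hypothesis of item~(1) in~\cite[Prop.~3.1]{AM14}.
Condition (H) is that of item~(3), without the further requirement
$\Theta_\psi^2\prec\varphi$. Hence Theorem~\ref{thm:main} contains
\cite[Thm.~1]{AM14}. The constants in~\eqref{eq:main} agree with those
obtained by combining the estimates of that paper.
\end{rem}

\section{Example and discussion}\label{sec:discussion}

\subsection{Polynomial spectra and Sobolev smoothness}
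We illustrate the two conditions in the setting of~\cite[\S~4.2]{AM14}.
Take $c_j=j^{-(1+2a)}$, $\tau_j=j^{-p}$ and
$\varphi(t)=t^{\beta/(1+2a)}$, with $a,p,\beta>0$. If $D:=1+2a+2p$, then
$\lambda_j=j^{-D}$ and $q(t)=t^\nu$ with $\nu=\beta/D-1$.

For $\beta\le D$, condition (L) holds whatever the filter. For
$D\le\beta\le(k+1)D$, the $k$-fold Tikhonov filter satisfies (H), because
\[
  \ra(t)\,t^\nu=\Big(\frac{\alpha}{\alpha+t}\Big)^{k}t^\nu
  \le\Big(\frac{\alpha t}{\alpha+t}\Big)^{\nu}\le\alpha^\nu .
\]
Spectral cut-off, whose residual is the indicator of $(0,\alpha)$,
satisfies (H) for all $\beta\ge D$. Splitting the series for $S$ at
$j=\alpha^{-1/D}$ gives $S(\alpha)\asymp\alpha^{-(1+2p)/D}$ as
$\alpha\to0$. In each of the three cases we therefore recover the known
rate $\spc(\aast,\delta)\asymp\delta^{4\beta/(1+2\beta+2p)}$.

\subsection{Comparison with the original proof}
Table~\ref{tab:compare} lists the auxiliary results
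behind~\cite[Thm.~1]{AM14}, together with what takes their place.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{0.58\textwidth}|p{0.31\textwidth}|}
\hline
In \cite{AM14} & In Section~\ref{sec:proof}\\
\hline\hline
Two bias--variance decompositions, operator formulas and a trace estimate
(Lemmas 2.1 and 3.1, Prop.~2.1)
& the identity \eqref{eq:draw}\\
\hline
Bias bounds (Prop.~3.1), using the qualification of Tikhonov's method and
the comparison of qualifications (Lemma~3.2, quoted from
\cite[Prop.~2.7]{HM})
& the inequality \eqref{eq:key}\\
\hline
Divergence of $S$ at the origin, by operator monotonicity and a count of
eigenvalues (Lemma~3.3)
& $S(\alpha)\ge S(1)$ for $\alpha\le1$\\
\hline
\end{tabular}
\vspace*{.5\baselineskip}
\caption{Ingredients of the two proofs.}\label{tab:compare}
\end{table}

The saving in the first row comes from using coordinates from the start.
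In the other two rows a lemma is dropped, and is not reproved in another
form. The bias estimate never compares two qualifications, nor does it
split the spectrum at $\alpha$. The divergence of $S$ is in fact false
when $X$ has finite dimension, a case which the proof below covers.

\section{Proof of the theorem}\label{sec:proof}

\subsection*{The error of a posterior draw}
Fix $\alpha,\delta>0$. A draw $x$ from~\eqref{eq:posterior} is obtained
by adding $\sqrt{v_j}\,\eta_j$ to the $j$th mean, where the $\eta_j$ are
standard normal, independent of each other and of the data.
Insert~\eqref{eq:y}, and use
$(1+\alpha\ga(t))\,t=\alpha+t-\alpha\ra(t)$. This gives
\begin{equation}\label{eq:draw}
  x_j-\xast_j
  =-\frac{\alpha\ra(\lambda_j)}{\alpha+\lambda_j}\,\xast_j
   +\sqrt{v_j}\,(\theta_j\xi_j+\eta_j),
\end{equation}
where
$\theta_j:=(1+\alpha\ga(\lambda_j))\sqrt{\lambda_j/(\alpha+\lambda_j)}$,
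so that $|\theta_j|\le1+\gast$. For $\xast\in A_\varphi$ we have
$\xast_j=\varphi(c_j)w_j=h(\lambda_j)w_j$ with $\sum_jw_j^2\le1$. Summing
the second moments in~\eqref{eq:draw}, we obtain
\begin{equation}\label{eq:exact}
  \spc(\alpha,\delta)
  =\sum_j\Big(\frac{\alpha\ra(\lambda_j)h(\lambda_j)}{\alpha+\lambda_j}\Big)^2w_j^2
   +\sum_j(1+\theta_j^2)\,v_j .
\end{equation}

\subsection*{The scalar inequality}
Since $h(t)\le h(\alpha+t)$ and $\alpha+t\ge t$,
\begin{equation}\label{eq:key}
  \frac{h(t)}{\alpha+t}\le\min\{q(\alpha+t),\,q(t)\},\qquad 0<t\le b.
\end{equation}
Under (L) the function $q=(\varphi/\Theta_\psi^2)\circ f^2$ is
non-increasing, and so $|\ra(t)|\,q(\alpha+t)\le\gamma_0\,q(\alpha)$.
Under (H) we have $|\ra(t)|\,q(t)\le\gamma\,q(\alpha)$. Either way,
\eqref{eq:key} shows that each fraction in~\eqref{eq:exact} has modulus
at most $\kappa\,\alpha q(\alpha)=\kappa h(\alpha)$. As
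$\sum_jv_j=\delta^2S(\alpha)$, it follows that
\[
  \delta^2S(\alpha)\le\spc(\alpha,\delta)
  \le\kappa^2h^2(\alpha)+\big(1+(1+\gast)^2\big)\,\delta^2S(\alpha).
\]
At a solution of~\eqref{eq:balance} this is~\eqref{eq:main}.

\subsection*{The balancing parameter}
The terms $c_j/(\alpha+\lambda_j)$ are positive, continuous, strictly
decreasing in $\alpha$, and at most $c_j/\alpha$. Their sum $S$ therefore
converges locally uniformly, is continuous and strictly decreasing, and
tends to $0$ at infinity. Hence $F:=h^2-\delta^2S$ is continuous and
strictly increasing. Moreover,
\begin{align*}
  F(\alpha)&\le h^2(\alpha)-\delta^2S(1)<0 &&\text{for small $\alpha$},\\
  F(\alpha)&\ge h^2(1)-\delta^2S(\alpha)>0 &&\text{for large $\alpha$}.
\end{align*}
So $F$ has exactly one zero $\aast$. Finally, for fixed $\varepsilon>0$
and all small $\delta$ we have
$F(\varepsilon)=h^2(\varepsilon)-\delta^2S(\varepsilon)>0$, that is,
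$\aast<\varepsilon$. Thus $\aast\to0$ as $\delta\to0$. \qed

\end{document}
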